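# Sharp Adaptive Estimation of the Energy in a Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $\int wf^2$ in Gaussian white noise on $[0,1]$, where the weight $w\ge0$ has bounded variation. The sine coefficients of $f$ lie in an $l_p$ body with $2\le p\le\infty$ and smoothness $0<s<1/4$. We find the exact asymptotic risk among estimators that have a nearly parametric rate at $f=0$, and attain it without knowing the body. The constant is the value of a convex problem over spectral measures of real stationary sequences. It agrees with the value suggested by optimal recovery if and only if $p=2$ or $w$ is constant. For $p=2$, the observations outside the support of $w$ do not affect the constant. For $p=\infty$, discarding any interval of observations, however remote, strictly increases it. For $p>2$, when only the window of interest is observed, we compute the limit of the normalized constant as the window shrinks to an irrational point, and we show that rational points are strictly harder.

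*Mathematics Subject Classifications:* primary 62G05; secondary 62G20, 60G10.

*Key words and phrases:* adaptive estimation, exact constants, non-diagonal quadratic functionals, spectral gaps, stationary sequences.

## 1 Introduction

The energy of a signal is often wanted only on a part of the observation interval. We ask how accurately it can be estimated when the smoothness of the signal is unknown, and whether observations made outside the window are of any use. One expects that they are not, since the noise is independent on disjoint intervals and the functional involves only the window. The answer turns out to depend on the shape of the smoothness class.

Much is known about the total energy $\int f^2$. Its rate of convergence is parametric in the *regular* case, where the smoothness exceeds $1/4$, and slower in the *irregular* case below $1/4$ (Bickel and Ritov, 1988). Donoho and Nussbaum (1990) reduced quadratic estimation to a linear problem in the squared coefficients. Efromovich and Low (1996) found the logarithmic price of adaptation, and Laurent and Massart (2000) and Cai and Low (2006) treated larger families of classes. Klemelä (2006) studied the constants over $l_p$ bodies with $p>2$ and connected them with optimal recovery.

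The reduction to squared coefficients requires the functional to be diagonal in the basis that defines the body. A window destroys this property. Weighted functionals have been studied at the level of rates by Huang and Fan (1999), and Juditsky and Nemirovski (2016) obtain computable risk bounds for general quadratic forms by convex relaxation. We know of no exact adaptive constants for non-constant weights in the irregular case.

We observe

$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in[0,1],\tag{1}$$

where $W$ is a Brownian motion and $\varepsilon\to0$. The functional is

$$Q_w(f)=\int_0^1wf^2,\tag{2}$$

where $w\ge0$ has bounded variation and $\int w>0$. The main example is the indicator $1_J$ of an interval. Let $e_i(x)=\sqrt2\sin\pi ix$ and $\theta_i=\langle f,e_i\rangle$ for $i\ge1$. The $l_p$ body is

$$\Theta=\Big\{f:\ \big\|(i^a\theta_i^2)_{i\ge1}\big\|_{l_{p/2}}\le L\Big\},\qquad a=2s+1-2/p.\tag{3}$$

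For finite $p$ this says $\sum i^q|\theta_i|^p\le L^{p/2}$ with $q=ap/2$, as in Klemelä (2006). For $p=\infty$ it is the Hölder body $|\theta_i|\le L^{1/2}i^{-s-1/2}$.

Let $\rho\ge1$ be the power of the loss. An estimator with the parametric rate on any one regular body satisfies

$$(E_0|\hat Q|^\rho)^{1/\rho}\le\varepsilon^{1-o(1)}.\tag{4}$$

We take (4) as the requirement of adaptivity and prove the following, for $2\le p\le\infty$ and $0<s<1/4$.

1. We determine the exact constant of the best risk under (4). One estimator attains it for all $(p,s,L)$.
2. The constant is strictly smaller than the value suggested by optimal recovery, unless $p=2$ or $w$ is constant.
3. For $p=2$ the observations outside the window do not change the constant. For $p=\infty$ every interval of observations is needed. For $2<p<\infty$ a given interval is needed for all sufficiently short windows around a given irrational point.
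4. For $p>2$ the constant for a short window depends on whether its centre is rational. We prove this for every $s$ when only the window is observed, and for sufficiently small $s$ when all of $[0,1]$ is observed.

The mechanism is as follows. To hide energy in a window, a prior must correlate neighbouring coefficients. They then behave like a stationary sequence, whose spectral measure is the distribution of the energy over $[0,1]$. When $p>2$, the cheapest sequences have constant modulus and so take two values. By a theorem of Borichev, Sodin and Weiss (2018), a two-valued stationary sequence with a spectral gap is periodic. Periodic coefficients produce spikes, which are easy to detect. The prior must therefore waste part of its budget, or let energy leak out of the window to places where it can be seen.

Section 2 contains the estimator, the results and their discussion. Section 3 studies the extremal problem, and Section 4 proves the risk bounds.

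We write $\Lambda=\log\varepsilon^{-1}$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the norm of an operator, $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm, and $\|\cdot\|_b$ the $L^b$ norm of a random variable. For $B\subset(0,\infty)$, $\Pi_B$ is the projection on the span of $\{e_i:i\in B\}$, and $\Pi_M=\Pi_{(0,M]}$. A bounded function also denotes the operator of multiplication by it. The variable $\Phi$ is uniform on $[0,2\pi]$.

## 2 Definition of the estimator and results

**Observation region.** A *region* is a finite union $K\subset[0,1]$ of non-degenerate closed intervals such that $w=0$ outside $K$. An estimator is *based on $K$* if it uses only $1_K\,dY$. Open sets, and the interior $K^\circ$, are taken relative to $[0,1]$. Put $F=f1_K$.

### 2.1 Definition of the estimator

We use a projection estimator whose cutoff is chosen by tests, in the spirit of Lepski (1990) and Efromovich and Low (1996). The tests search all of $K$ for high-frequency energy. Put $k=4+\lfloor\log\Lambda\rfloor$.

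**Quadratic statistics.** Let $y_i=\int_Ke_i\,dY$. For a symmetric operator $G$ with finitely many non-zero matrix entries, set

$$\hat Q(G)=\sum_{i,j}\langle e_i,Ge_j\rangle\Big(y_iy_j-\varepsilon^2\int_Ke_ie_j\Big).\tag{5}$$

This is an unbiased estimator of $\langle F,GF\rangle$.

**Grid.** The grid consists of the numbers $N=2^jN_0\le\varepsilon^{-4}$, $j\ge0$, where $N_0=\varepsilon^{-2}/\Lambda$.

**Tests.** Let $\mathcal G_N$ be the set of non-zero operators

$$G=\sum_{j=1}^n\Pi_{NB_j}\,\chi_j\,\Pi_{NB_j},\qquad B_j=(t_{j-1},t_j].\tag{6}$$

Here $t_0<\dots<t_n$ belong to $\{1/k,2/k,\dots,k\}$. Each $\chi_j$ is constant on the intervals $((l-1)/k,l/k]$ and takes values in $\{0,1/k,\dots,k\}$. Put

$$Z_G=\frac{\hat Q(G)}{2\varepsilon^2\|G\|_{HS}},\qquad \tau_N=\Big(\rho\log_+(\varepsilon\sqrt N)+\Lambda/k\Big)^{1/2}.\tag{7}$$

The test at $N$ *rejects* if $Z_G>\tau_N$ for some $G\in\mathcal G_N$.

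**Adaptive estimator.** Let $\hat N$ be the largest grid point at which the test rejects, with $\hat N=N_0$ if there is none. Define

$$Q^*=\hat Q\big(\Pi_{k\hat N}\,w\,\Pi_{k\hat N}\big).\tag{8}$$

This estimator does not involve $p$, $s$ or $L$, and the cutoff does not involve $w$.

### 2.2 Results

For $0<s<1/4$, the effective noise $\gamma$ and the normalizing factor $\varphi$ are

$$r=\frac{4s}{4s+1},\qquad\gamma=2\varepsilon^2\sqrt{\rho(1-2r)\Lambda},\qquad\varphi=\gamma^rL^{1-r}.\tag{9}$$

Let $(X_j)_{j\in\mathbf Z}$ be a real, strictly stationary, square integrable sequence. Its *spectral measure* is the measure $\mu$ on $[0,1]$ such that $EX_0X_j=\int\cos(\pi jx)\,d\mu(x)$ for all $j$. Let $\mathcal M_p$ be the set of spectral measures of the sequences with $\|X_0\|_p\le1$.

For an open set $I$ and a non-negative $m\in L^2(I)$, put

$$g_I(m)=\inf\{b\ge0:\ m\,dx=b\mu\text{ on }I\text{ for some }\mu\in\mathcal M_p\}.$$

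For a non-negative $m\in L^2((0,\infty)\times I)$, write $m_t=m(t,\cdot)$, and let $S_I(m)$ be the $L^{p/2}(0,\infty)$ norm of $t\mapsto t^ag_I(m_t)$. One should think of $m(t,x)$ as the density of energy at frequency $t$ and position $x$. The sharp constant is

$$\mathcal C(w,I)=\sup\Big\{\int_0^\infty\!\!\int_Iw(x)m(t,x)\,dx\,dt:\ \|m\|\le1,\ S_I(m)\le1\Big\}.\tag{10}$$

We omit $I$ from the notation when $I=[0,1]$.

**Theorem 1** *Fix $2\le p\le\infty$, $L>0$, $\rho\ge1$ and a region $K$, and let $Q^*$ be the estimator (8).*

*(i) If $0<s<1/4$, then*
$$\limsup_{\varepsilon\to0}\ \varphi^{-1}\sup_{f\in\Theta}\|Q^*-Q_w(f)\|_\rho\le\mathcal C(w,K^\circ).$$

*(ii) If $0<s<1/4$, and $\hat Q$ is based on $K$ and satisfies (4), then for every open $I\supset K$,*
$$\liminf_{\varepsilon\to0}\ \varphi^{-1}\sup_{f\in\Theta}\|\hat Q-Q_w(f)\|_\rho\ge\mathcal C(w,I).$$

*(iii) If $s>1/4$, then*
$$\sup_{f\in\Theta}\Big\|Q^*-Q_w(f)-2\varepsilon\int wf\,dW\Big\|_\rho=o(\varepsilon).$$
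*In particular, $Q^*$ satisfies (4).*

In the rest of this section $0<s<1/4$. Let $\mathcal R(w,K)$ be the infimum of $\limsup\varphi^{-1}\sup_\Theta\|\hat Q-Q_w(f)\|_\rho$ over all families of estimators that are based on $K$ and satisfy (4). Theorem 1 gives

$$\mathcal C(w,I)\le\mathcal R(w,K)\le\mathcal C(w,K^\circ)\quad\text{for open }I\supset K,\qquad\mathcal R(w,[0,1])=\mathcal C(w).\tag{11}$$

Let $\bar{\mathcal C}(w)$ be the value of the *relaxed problem*, which is (10) with $I=[0,1]$ and with $g(m_t)$ replaced by $\int_0^1m_t$. It constrains only the variances of the coefficients, and is the direct analogue of the optimal recovery problem for diagonal functionals.

**Theorem 2** *We have $2^{r-1}\bar{\mathcal C}(w)\le\mathcal C(w)\le\bar{\mathcal C}(w)$. Equality holds on the right if and only if $p=2$ or $w$ is constant almost everywhere.*

The next theorem says which observations are needed. In it and in Theorem 4, $J=[x_0-h/2,x_0+h/2]$ is a proper subinterval of $[0,1]$.

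**Theorem 3** *(i) If $p=2$, then $\mathcal R(w,K)=\mathcal R(w,[0,1])$ for every region $K$.*

*(ii) If $p=\infty$, then $\mathcal R(w,K)>\mathcal R(w,[0,1])$ for every region $K\ne[0,1]$.*

*(iii) Let $2<p<\infty$, let $x_0$ be irrational, and let $O\subset[0,1]$ be a non-empty open interval. There is $h_0=h_0(p,x_0,O)>0$ such that, for $h<h_0$, we have $\mathcal R(1_J,K)>\mathcal R(1_J,[0,1])$ for every region $K\supset J$ disjoint from $O$.*

Let $c_{s,p}=\mathcal C(1)$ be the constant for the total energy. We shall see that $\bar{\mathcal C}(1_J)=h^{r/2}c_{s,p}$, so we normalize by this quantity. With $1/p+1/p'=1$, define

$$\mathcal N(J,K)=\frac{\mathcal R(1_J,K)}{h^{r/2}c_{s,p}},\qquad\beta=2\|\cos\Phi\|_{p'}^2.$$

For $p>2$ we have $8/\pi^2\le\beta<1$, with $\beta=8/\pi^2$ when $p=\infty$.

**Theorem 4** *Let $2<p\le\infty$.*

*(i) For every $J$, we have $0.986\,\beta^{1-r}\le\mathcal N(J,[0,1])<1$ and $\beta^{1-r}\le\mathcal N(J,J)\le1$.*

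*(ii) If $x_0$ is irrational, then*
$$\limsup_{h\to0}\mathcal N(J,[0,1])\le\lim_{h\to0}\mathcal N(J,J)=\beta^{1-r}.$$

*(iii) If $x_0$ is rational, then $\inf_h\mathcal N(J,J)>\beta^{1-r}$. The same strict inequality holds for $\mathcal N(J,[0,1])$ if $s$ is smaller than some $s_0(p,x_0)>0$, and for all $0<s<1/4$ if $p=\infty$ and $x_0=1/2$.*

### 2.3 Discussion

#### 2.3.1 Normalizing factor

For $w=1$ the extremal function does not depend on $x$, so

$$c_{s,p}=\sup\Big\{\int_0^\infty v:\ v\ge0,\ \|v\|\le1,\ \|t^av\|_{L^{p/2}}\le1\Big\}.$$

This is the continuous form of the modulus of continuity of Donoho and Nussbaum (1990). For example, $c_{s,\infty}=(1+\frac1{2s})(\frac{4s+1}{4s+2})^{r/2}$.

Our effective noise has order $\varepsilon^2\Lambda^{1/2}$, in agreement with Efromovich and Low (1996) and Cai and Low (2006). The March 2005 version of Klemelä (2006) has $\varepsilon^2\Lambda$ in its place. Our proofs do not use the results of that paper.

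#### 2.3.2 Optimal recovery and semidefinite relaxation

The relaxed problem allows every covariance matrix with an admissible diagonal. For positive semidefinite forms on $l_p$ balls, such a relaxation loses at most the factor $\|Z\|_{p'}^2$, where $Z$ is standard normal. This factor is $2/\pi$ for $p=\infty$ (Nesterov, 1998; see Khot and Naor, 2012). Our $\beta$ is the same expression with $Z$ replaced by $\sqrt2\cos\Phi$.

The description of the covariances of two-valued sequences goes back to McMillan (1955), and we do not expect a closed formula for $\mathcal C(w)$ in general.

#### 2.3.3 Size of the effects

Consider Hölder bodies and windows shrinking to an irrational point. The factor $\beta^{1-r}$ ranges from about $0.81$ to $0.90$ as $s$ ranges over $(0,1/4)$. The further gain from the observations outside the window is positive for every window, but by Theorem 4 it is at most $1.4$ per cent in this limit.

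#### 2.3.4 Scope

All limits in $\varepsilon$ are taken for fixed $(p,s,L,w)$, and the limit $h\to0$ is taken afterwards. We do not treat derivatives, $p<2$, or $s=1/4$. We do not know whether Theorem 3(ii) holds for all $p>2$.

The proofs of Theorems 2–4 rely on the coefficients being real. A complex stationary sequence of modulus one can have any probability measure as its spectral measure (Borichev, Sodin and Weiss, 2018, Section 6.1).

## 3 Proofs of Theorems 2, 3 and 4

These proofs use Theorem 1 only through (11). Lemmas 5 and 6, which are needed again in Section 4, do not use it at all. The letter $C$ denotes constants that may depend on $p,s,L,\rho,w,K$.

### 3.1 The extremal problem

**Lemma 5** *(i) The set $\mathcal M_p$ is convex and weakly compact. The functional $g_I$ is convex, positively homogeneous and lower semicontinuous in $L^2(I)$, and the infimum defining it is attained. Moreover $g(1)=1$ and*
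$$\int_Im\le g_I(m)\le2\int_Im,\tag{12}$$
*with equality on the left when $p=2$.*

*(ii) Let $V$ be a square integrable random vector in $\mathbf R^n$. There is a stationary sequence $X$ such that $|X_0|$ is distributed as $|V_i|$ with $i$ uniform on $\{1,\dots,n\}$, and $EX_0X_j=n^{-1}\sum_{i=1}^{n-j}EV_iV_{i+j}$ for $j\ge0$.*

*Proof.* (i) Mixtures of stationary laws are stationary, so $\mathcal M_p$ is convex. Its elements have mass $EX_0^2\le1$, and independent random signs give Lebesgue measure.

Let $U\in[0,1]$ be independent of $\Phi$. The sequence $\cos(\pi jU+\Phi)$ has half the law of $U$ as its spectral measure. Hence $\mathcal M_p$ contains all measures of mass at most $1/2$, and $\mathcal M_2$ consists of all measures of mass at most $1$. This proves (12), and compactness for $p=2$.

For $p>2$, the laws of the sequences with $\|X_0\|_p\le1$ are tight and the products $X_0X_j$ are uniformly integrable. This gives compactness. Lower semicontinuity and attainment follow by taking weak limits and testing against continuous functions with compact support in $I$.

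(ii) Multiply independent copies of $V$ by independent random signs and place them end to end along $\mathbf Z$. Then shift by an independent uniform element of $\{0,\dots,n-1\}$. □

**Lemma 6** *Let $\int_Iw>0$. The following statements hold for (10), and also for the relaxed problem.*

*(i) The supremum is positive, finite and attained. For every non-negative $m$,*
$$\iint wm\le\mathcal C(w,I)\,\|m\|^rS_I(m)^{1-r}.\tag{13}$$

*(ii) The supremum is unchanged if $m$ is restricted to finite sums $\sum1_{B_j}(t)m_j(x)$, where $B_j=(t_{j-1},t_j]$ and $0<t_0<\dots<t_n<\infty$.*

*(iii) Let $I=[0,1]$, let $m$ be a maximizer, and put $\lambda=r\,\mathcal C(w)$. Then $\|m\|=S(m)=1$, and $m$ maximizes*
$$\mathcal L(m)=\iint(wm-\lambda m^2/2)$$
*subject only to $S(m)\le1$. If $p>2$, then for every $\eta>0$ the set of $t>1/\eta$ with $0<\int m_t<\eta$ has positive measure.*

*Proof.* (i) For feasible $m$, (12) and Hölder's inequality give
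$$\int_0^\eta\!\!\int_Im\le\eta^{1/2},\qquad\int_{1/\eta}^\infty\!\int_Im\le C\eta^{2s}.$$
So the objective is bounded and weakly continuous on the feasible set. That set is convex and bounded, and it is closed by Fatou's lemma. It is therefore weakly compact.

Replacing $m(t,x)$ by $b\,m(t/d,x)$ multiplies $\iint wm$, $\|m\|$ and $S_I(m)$ by $bd$, $bd^{1/2}$ and $bd^{2s+1}$ respectively. Choosing $b,d$ to make the last two quantities equal to one gives (13).

(ii) Restrict $m$ to $\eta<t\le1/\eta$ and average it in $t$ over the intervals of a fine partition. Averaging preserves the objective. By Jensen's inequality it does not increase $\|m\|$, and it multiplies $S_I(m)$ by at most $\max_j(t_j/t_{j-1})^a$.

(iii) The equalities follow from (13). If $S(m')\le1$, then (13) and the concavity of $x\mapsto x^{r/2}$ give
$$\iint wm'\le\mathcal C(w)(1-r/2)+\lambda\|m'\|^2/2,$$
with equality for $m'=m$.

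Let $p>2$, and suppose that $m_t=0$ on a bounded set $E$ of positive measure. Adding $\eta1_E(t)$ increases the objective by $\eta|E|\int w$, while it changes $\|m\|$ and $S(m)$ by $o(\eta)$. This contradicts (13). Thus $t\mapsto\int m_t$ is positive almost everywhere. It is also integrable, which gives the last claim. □

### 3.2 Proof of Theorem 2

We use Theorem 3 of Borichev, Sodin and Weiss (2018), a probabilistic form of theorems of Szegő and Helson:

*A centred stationary sequence that takes finitely many values, and whose spectral measure does not have full support, is periodic.*

The spectral measure of such a sequence is then purely atomic. Multiplication by an independent random sign centres a sequence without changing its spectral measure in our sense.

**Lemma 7** *(i) Let $p>2$, and let $m\in L^2[0,1]$ be non-negative with $g(m)=\int m>0$. Then there is no interval on which $m$ vanishes almost everywhere.*

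*(ii) If $p=\infty$ and $m$ is a maximizer for $\mathcal C(w)$, then $g(m_t)=\int m_t=t^{-a}$ for almost all sufficiently large $t$.*

*Proof.* (i) The function $m$ is the spectral density of a sequence with $\|X_0\|_p=\|X_0\|_2$. Hence $|X_0|$ is constant, and the quoted theorem applies.

(ii) Put $b=t^{-a}$ and $u=\int m_t\le b$, and assume $\lambda b<\int w$. The function $m_t$ is the spectral density of a sequence with $|X_j|\le\sqrt b$. Given $X$, draw independent variables $X_j'\in\{\pm\sqrt b\}$ with means $X_j$. The sequence $X'$ has spectral density $m_t+b-u$, so $g(m_t+b-u)\le b$.

Replacing $m_t$ by this function changes $\int(wm_t-\lambda m_t^2/2)\,dx$ by
$$(b-u)\Big(\int w-\lambda(u+b)/2\Big),$$
which is positive if $u<b$. By Lemma 6(iii), $u=b$ for almost all such $t$. □

*Proof of Theorem 2.* The two inequalities, and equality for $p=2$, follow from (12) and (13). If $w$ is constant, averaging over $x$ gives a maximizer of the relaxed problem that does not depend on $x$. It is feasible in (10) because $g(1)=1$.

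Now let $p>2$, let $w$ be non-constant, and suppose that $\mathcal C(w)=\bar{\mathcal C}(w)$. A maximizer $m$ of (10) then also solves the relaxed problem. We have $g(m_t)=\int m_t$ for almost all large $t$. For $p=\infty$ this is Lemma 7(ii). For $p<\infty$ it follows from (12), because $S(m)$ and its relaxed version both equal one.

Among non-negative functions with a given positive integral, $\int(wm_t-\lambda m_t^2/2)\,dx$ has the unique maximizer $(w-c)_+/\lambda$, where $c$ is fixed by the integral. By Lemma 6(iii) for the relaxed problem, $m_t=(w-c_t)_+/\lambda$ for almost all $t$.

By the same lemma, on a set of large $t$ of positive measure,
$$0<\lambda\int m_t<\int w-\operatorname{ess\,inf}w.$$
For these $t$ we have $c_t>\operatorname{ess\,inf}w$. The set $\{w<c_t\}$ has positive measure, so it contains a continuity point of $w$ and hence an interval. Since $m_t$ vanishes there, this contradicts Lemma 7(i). □

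### 3.3 Sequences with spectrum near a point

Let $p>2$, and define

$$\psi(\phi)=\operatorname{sgn}(\cos\phi)\Big(\frac{|\cos\phi|}{\|\cos\Phi\|_{p'}}\Big)^{p'-1}=\sum_{n\text{ odd}}\psi_n\cos n\phi,\qquad\alpha_n=\psi_n^2/2.$$

Then $\|\psi(\Phi)\|_p=1$, $\alpha_1=\beta$ and $\sum\alpha_n\le1$. With $\nu=p'-1\in[0,1)$, integration by parts gives $\psi_{n+2}=\psi_n(\nu-n)/(\nu+n+2)$. Thus $\alpha_n>0$ for every odd $n$, and $\alpha_n=\beta/n^2$ when $p=\infty$.

Write $\langle x\rangle$ for the distance from $x$ to $2\mathbf Z$. If $U$ is independent of $\Phi$, the sequence $\psi(\pi jU+\Phi)$ has spectral measure $\sum_n\alpha_n\,\mathrm{law}(\langle nU\rangle)$.

Take $U$ uniform on $J$. The map $x\mapsto\langle nx\rangle$ preserves Lebesgue measure on $[0,1]$, so $\langle nU\rangle$ has a density bounded by $1/h$. Therefore $\mathcal M_p$ contains a density

$$m^J=\frac\beta h(1_J+\Gamma),\qquad0\le\Gamma\le\omega,\qquad\int_0^1\Gamma\le\omega h,\qquad\omega=\frac{\pi^2}8-1.\tag{14}$$

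**Lemma 8** *Let $p>2$, let $x_0$ be irrational, and let $O$ be a non-empty open interval. As $h\to0$,*
$$\sup_{\mu\in\mathcal M_p}\mu(J)\to\beta,\qquad\limsup\ \sup\{\mu(J):\mu\in\mathcal M_p,\ \mu(O)=0\}<\beta.$$

*Proof.* By (14) and weak compactness, it suffices to show that $\mu(\{x_0\})\le\beta$ for $\mu\in\mathcal M_p$, and that equality implies $\mu(O)>0$.

Let $X$ have spectral measure $\mu$ and $\|X_0\|_p\le1$. By the mean ergodic theorem,
$$\zeta=\lim_{n\to\infty}\frac2n\sum_{j=1}^nX_je^{-\mathrm i\pi jx_0}$$
exists in $L^2$. The spectral representation gives $E|\zeta|^2=2\mu(\{x_0\})$ and $EX_0\zeta=\mu(\{x_0\})$. Shifting $X$ multiplies $\zeta$ by $e^{\mathrm i\pi x_0}$. Since $x_0$ is irrational, the law of $\zeta$ is invariant under all rotations. Hence
$$\mu(\{x_0\})=EX_0\operatorname{Re}\zeta\le\|\operatorname{Re}\zeta\|_{p'}=\|\zeta\|_{p'}\|\cos\Phi\|_{p'}\le\|\zeta\|_2\|\cos\Phi\|_{p'}=\sqrt{\beta\mu(\{x_0\})}.$$

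If $\mu(\{x_0\})=\beta$, both inequalities are equalities. Then $|\zeta|$ is constant and $X_0=\psi(\arg\zeta)$, so $X_j=\psi(\pi jx_0+\arg\zeta)$. It follows that $\mu=\sum_{n\text{ odd}}\alpha_n\delta_{\langle nx_0\rangle}$, which charges every open interval. □

### 3.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* (i) Extending $m$ by zero and using (12) gives $\mathcal C(w,K^\circ)\le\bar{\mathcal C}(w)=\mathcal C(w)$. Now use (11) and the obvious inequality $\mathcal R(w,K)\ge\mathcal R(w,[0,1])$.

For the other parts, choose an open interval $O'$ whose closure lies in $[0,1]\setminus K$ in case (ii), and in $O$ in case (iii). Let $I$ be the complement of this closure, and let $m$ be a maximizer for $\mathcal C(w)$. It suffices to show that $m$ does not vanish almost everywhere on $(0,\infty)\times O'$. Indeed, in that case $\|m1_I\|<1$ and $S_I(m1_I)\le1$, so (13) and (11) give
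$$\mathcal C(w)\le\mathcal C(w,I)\|m1_I\|^r<\mathcal C(w,I)\le\mathcal R(w,K).$$

(ii) The required property is given by Lemma 7.

(iii) By Lemma 8, for $h<h_0$ there is $\beta'<\beta$ such that $\mu(J)\le\beta'$ whenever $\mu\in\mathcal M_p$ and $\mu(O')=0$. Suppose that $m$ vanishes on $(0,\infty)\times O'$, and put $b_t=g(m_t)$. Then $\int_Jm_t\le\beta'b_t$.

Replacing $m_t$ by $b_tm^J$ does not increase $S(m)$. It increases $\int(1_Jm_t-\lambda m_t^2/2)\,dx$ by at least
$$(\beta-\beta')b_t-\lambda b_t^2\|m^J\|^2/2.$$
By Lemma 6(iii) and (12), this is positive on a set of $t$ of positive measure. That contradicts the maximality of $\mathcal L(m)$. □

*Proof of Theorem 4.* Put $H=\sup_{\mu\in\mathcal M_p}\mu(J)\le1$. If $m$ is feasible for $\mathcal C(1_J,J^\circ)$, then $u(t)=\int_Jm_t$ satisfies $\|u\|\le h^{1/2}$ and $\|t^au\|_{L^{p/2}}\le H$. By (13) with $w=1$,
$$\mathcal C(1_J,J^\circ)\le h^{r/2}H^{1-r}c_{s,p},\qquad\text{so}\qquad\mathcal N(J,J)\le H^{1-r}.$$
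The same argument gives $\bar{\mathcal C}(1_J)\le h^{r/2}c_{s,p}$. Let $v(t)$ be extremal for $c_{s,p}$. The relaxed form of (13), applied to $v(t)1_J(x)/h$, shows that equality holds. Theorem 2 and Lemma 8 now give all the upper bounds.

For the lower bounds, apply (13) to $v(t)m^J(x)$:

$$\mathcal C(1_J,I)\ge c_{s,p}\,\|m^J1_I\|^{-r}\int_Jm^J.\tag{15}$$

Put
$$d=h^{-1}\int_J\Gamma=\sum_{n\ge3}\frac{\alpha_n}\beta P(\langle nU\rangle\in J).$$
By (14), $\int_Jm^J=\beta(1+d)$ and
$$\|m^J1_J\|^2\le\frac{\beta^2}h(1+3d)\le\frac{\beta^2}h(1+d)^3,\qquad\|m^J\|^2\le\frac{\beta^2}h(1+2d+\omega^2)\le\frac{\beta^2}h(1+d)^2(1+\omega^2).$$
Use (15) first with $I\downarrow J$ and then with $I=[0,1]$. Since $r<1/2$,
$$\mathcal N(J,J)\ge\beta^{1-r}(1+d)^{1/4},\qquad\mathcal N(J,[0,1])\ge\beta^{1-r}(1+d)^{1-r}(1+\omega^2)^{-r/2}.$$
As $(1+\omega^2)^{-1/4}>0.986$, this proves (i) and (ii).

Suppose that $n\ge3$ is odd and $nx_0\equiv\pm x_0\pmod2$. Then $\langle nU\rangle\in J$ whenever $|U-x_0|\le h/(2n)$, so $d\ge\alpha_n/(n\beta)$ for every $h$. If $x_0$ is rational with denominator $l$, we may take $n=2l+1$. This proves (iii) for $\mathcal N(J,J)$, and for $\mathcal N(J,[0,1])$ when $r$ is small. For $x_0=1/2$ and $p=\infty$, take $n=3$. Then $d\ge1/27$ and $(1+d)^2>1+\omega^2$, which suffices for all $r<1/2$. □

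## 4 Proof of Theorem 1

All bounds are uniform over $f\in\Theta$ and hold for sufficiently small $\varepsilon$. Write

$$\Delta_M=Q_w(f)-\int w(\Pi_MF)^2,\qquad\xi_M=\hat Q(\Pi_Mw\Pi_M)-\int w(\Pi_MF)^2.$$

Then $Q^*-Q_w(f)=\xi_{k\hat N}-\Delta_{k\hat N}$. Put $z_G=EZ_G\ge0$.

### 4.1 Preliminary lemmas

In this subsection $0<s<1/2$. Call a function $u$ *$s$-smooth* if $\|u-\Pi_Mu\|\le CM^{-s}$ for all $M>0$.

**Lemma 9** *If $u$ is $s$-smooth and $\chi$ has bounded variation, then*
$$\|(1-\Pi_{M'})\chi\Pi_Mu\|\le C_\chi M^{1/2-s}(M')^{-1/2}\qquad\text{for }M'\ge2M.\tag{16}$$
*The functions $f$, $F$ and $wF$ are $s$-smooth, and $|\Delta_M|\le CM^{-2s}$.*

*Proof.* Integration by parts gives $|\langle e_i,\chi e_j\rangle|\le C_\chi/|i-j|$ for $i\ne j$. Hence $\|(1-\Pi_{M'})\chi e_j\|\le C_\chi(M')^{-1/2}$ for $j\le M$. The Cauchy–Schwarz inequality on dyadic blocks gives $\sum_{j\le M}|\langle u,e_j\rangle|\le CM^{1/2-s}$, and (16) follows.

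Splitting $u$ at frequency $M/2$ shows that $\chi u$ is $s$-smooth. The function $f$ is $s$-smooth by Hölder's inequality, and so are $F$ and $wF$. Finally, with $u=F-\Pi_MF$,
$$\Delta_M=2\langle u,(1-\Pi_M)wF\rangle-\langle u,wu\rangle.\qquad\square$$

**Lemma 10** *For every grid point $N$, every $G\in\mathcal G_N$ and $0<x\le\Lambda^2$,*
$$P\big(|Z_G-z_G|>\sqrt x+\varepsilon^{1/5}(1+z_G)\big)\le4e^{-x}.$$

*Proof.* The operator $G$ is non-negative and $\|G\|\le k$. At least $N/k-1$ of its diagonal entries exceed $1/(2k^2)$. Hence

$$\|G\|/\|G\|_{HS}\le Ck^4N^{-1/2}\le\varepsilon^{1/2}.\tag{17}$$

Let $\sigma_l$ be the eigenvalues of $1_KG1_K$. For suitable independent standard normal variables $\zeta_l$,

$$\hat Q(G)-\langle F,GF\rangle=2\varepsilon\int_KGF\,dW+\varepsilon^2\sum_l\sigma_l(\zeta_l^2-1).\tag{18}$$

By Lemma 1 of Laurent and Massart (2000), with probability at least $1-2e^{-x}$,
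$$\Big|\sum\sigma_l(\zeta_l^2-1)\Big|\le2\Big(x\sum\sigma_l^2\Big)^{1/2}+2x\max\sigma_l\le2\sqrt x\|G\|_{HS}+2x\|G\|.$$
The first term in (18) is centred normal, with variance at most $4\varepsilon^2\|G\|\langle F,GF\rangle$. So with probability at least $1-4e^{-x}$,
$$|Z_G-z_G|\le\sqrt x+\varepsilon^{1/2}x+2\varepsilon^{1/4}\sqrt{xz_G}.\qquad\square$$

A polynomial $\xi$ of degree two in Gaussian variables satisfies $\|\xi\|_b\le(b-1)\|\xi\|_2$ for $b\ge2$ (Janson, 1997, Theorem 5.10). Thus (18) also gives

$$\|\xi_M\|_b\le Cb\,(\varepsilon+\varepsilon^2\sqrt M),\qquad b\ge1.\tag{19}$$

**Lemma 11** *Let $N^+=\max\{N_0,\ \Lambda^{1/2}(\varepsilon^2\Lambda^{1/2})^{-2/(4s+1)}\}$. Then $P(\hat N>N^+)=o(1)$ and $\|\xi_{k\hat N}1(\hat N>N^+)\|_\rho=o(\varepsilon)$.*

*Proof.* Let $N>N^+$ and $G\in\mathcal G_N$. The operator $G$ involves only frequencies above $N/k$. By (17) and Lemma 9,
$$z_G\le Ck^5\varepsilon^{-2}N^{-(4s+1)/2}\le Ck^5\Lambda^{1/4-s}\le\Lambda^{1/4}.$$
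Apply Lemma 10 with $x=(\tau_N-2\Lambda^{1/4})^2\ge\tau_N^2-C\Lambda^{3/4}$. Since $\mathcal G_N$ has at most $e^{k^4}$ elements,
$$P(\hat N=N)\le\max(1,\varepsilon\sqrt N)^{-\rho}e^{-\Lambda/(2k)}.$$
Hölder's inequality and (19) with $b=\rho\Lambda$ yield
$$\|\xi_{kN}1(\hat N=N)\|_\rho\le\|\xi_{kN}\|_{\rho\Lambda}\,P(\hat N=N)^{(1-1/\Lambda)/\rho}\le C\varepsilon\Lambda\sqrt k\,e^{-\Lambda/(2k\rho)}.$$
Now sum over the $O(\Lambda)$ grid points. □

### 4.2 Lemmas to prove the upper bound

Let $0<s<1/4$. Put $T=(L/\gamma)^{2/(4s+1)}$, and let $N_*$ be the grid point in $(T/2,T]$. Then

$$\varphi=\gamma T^{1/2}=LT^{-2s},\qquad2\varepsilon^2\tau_{N_*}=(1+o(1))\gamma.\tag{20}$$

We say that condition $D(A)$ holds if
$$\|\Pi_{(n,2n]}F\|^2\le C_0\gamma\sqrt n\qquad\text{for all real }n\ge A/2,$$
where $C_0$ is a sufficiently large fixed constant. For $n\ge T$ this inequality always holds, by Lemma 9.

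**Lemma 12** *Assume $D(A)$ with $1\le A\le T$. Let $A\le A'\le\infty$ and $u=\Pi_{(A,A']}F$, and set $\Delta_\infty=0$. Then*
$$\|u\|^2\le C\varphi\min(1,A'/T)^{1/2},\qquad\Big|\Delta_A-\Delta_{A'}-\int wu^2\Big|\le C\varphi(A/T)^{1/4-s}.$$
*Moreover, for any $M\ge1$, condition $D(M)$ implies $|\Delta_M|\le C\varphi$.*

*Proof.* For the first bound, sum over dyadic blocks below $T$ and use Lemma 9 above $T$.

The expression inside the second absolute value equals $2\langle u,w\Pi_AF\rangle$. The part $\Pi_{(A/2,A]}F$ contributes at most $C\varphi(A/T)^{1/4}$. For the remaining part, split $u$ into dyadic blocks and use (16):
$$|\langle u,w\Pi_{A/2}F\rangle|\le C\sum_{l\ge0}\big(\gamma\sqrt{2^lA}\big)^{1/2}A^{1/2-s}(2^lA)^{-1/2}\le C\gamma^{1/2}A^{1/4-s}\le C\varphi(A/T)^{1/4-s}.$$
For the last claim, take $A=M$ and $A'=\infty$ if $M\le T$, and use Lemma 9 otherwise. □

The next lemma is the main step: a signal that escapes the tests gives rise to a feasible point of (10). The limit measures in its proof are an elementary version of semiclassical measures (Gérard, 1991).

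**Lemma 13** *Let $\varepsilon\to0$ along a sequence, and let $f\in\Theta$ and $M\ge1$ depend on $\varepsilon$. Assume $D(M)$ and*
$$\langle F,GF\rangle\le(1+o(1))\,\gamma\|G\|_{HS}\quad\text{uniformly over }G\in\mathcal G_{N_*}.\tag{21}$$
*Then $\limsup|\Delta_M|/\varphi\le\mathcal C(w,K^\circ)$.*

*Proof.* We may pass to subsequences freely.

**Reduction to one band.** Apply (21) to projections. This shows that the inequality in condition $D$ also holds for all $n\ge N_*/k$. It also shows that, for fixed $0<t<t'$,

$$\limsup\varphi^{-1}\|\Pi_{(tT,t'T]}F\|^2\le(t'-t)^{1/2}.\tag{22}$$

By Lemma 9 we may assume that the measures $\varphi^{-1}\sum\theta_i^2\delta_{i/T}$ converge vaguely on $(0,\infty)$. Call $t$ *regular* if it is not an atom of the limit. At a regular $t$, the coefficients of $f$ within a bounded distance of $tT$ are $o(\varphi^{1/2})$. By (22), the same is true for $F$.

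Fix $0<\eta<1$ and put $A=\min(M,\eta T)$. Then $D(A)$ holds. Lemma 12, applied with $A'=\infty$ and with $A'=M$, gives
$$\Delta_M=\int w(\Pi_{(A,\infty)}F)^2-\int w(\Pi_{(A,M]}F)^2+O(\eta^{1/4-s}\varphi).$$
Both integrals are non-negative, so it suffices to bound each one from above.

Intersecting either frequency range with $(\eta T,T/\eta]$ changes the integral by $O((\eta^{1/4}+\eta^s)\varphi)$. Along a subsequence the resulting endpoints, divided by $T$, converge. By (22), they can be moved to fixed regular points at an arbitrarily small cost. It therefore suffices to prove

$$\limsup\varphi^{-1}\int w(\Pi_{TB}F)^2\le\mathcal C(w,K^\circ)\tag{23}$$

for a fixed bounded interval $B$ with regular positive endpoints.

**Limit measures.** Partition $B$ into intervals $B_j=(t_{j-1},t_j]$ with regular endpoints. We may assume that, weakly on $[0,1]$,
$$\varphi^{-1}(\Pi_{TB_j}F)^2dx\to\nu_j,\qquad\varphi^{-1}(\Pi_{TB_j}f)^2dx\to\mu_j.$$
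Multiplication by a cosine polynomial has a banded matrix. When we test against such a polynomial, the cross terms between different bands involve only coefficients within a bounded distance of the points $t_jT$. Hence

$$\varphi^{-1}(\Pi_{TB}F)^2dx\to\sum_j\nu_j.\tag{24}$$

**The $L^2$ constraint.** Let $\chi_j\ge0$ be continuous and not all zero. Choose $G\in\mathcal G_{N_*}$ with band endpoints within $N_*/k$ of the points $t_jT$, and with step functions converging uniformly to the $\chi_j$. By (22), $\langle F,GF\rangle/\varphi\to\sum_j\int\chi_j\,d\nu_j$.

Since $\|\Pi_E\chi\Pi_E\|_{HS}^2\le\sum_{i\in E}\int\chi^2e_i^2$, we also have $\|G\|_{HS}^2\le(1+o(1))T\sum_j|B_j|\int\chi_j^2$. Now (20) and (21) give
$$\sum_j\int\chi_j\,d\nu_j\le\Big(\sum_j|B_j|\int\chi_j^2\Big)^{1/2}.$$
By duality, $\nu_j=|B_j|m_j\,dx$, where $m=\sum_j1_{B_j}(t)m_j(x)$ satisfies $\|m\|\le1$.

**The measures $\nu_j$ and $\mu_j$ agree on $K^\circ$.** Let $\chi$ be smooth with support in $K^\circ$, and put $u=f-F$. Since $\chi u=0$, we have $\chi\Pi_{tT}u=(\chi\Pi_{tT}-\Pi_{tT}\chi)u$. We claim that this is $o(\varphi^{1/2})$ for regular $t$.

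Let $0<\eta<t/2$. By (16), the part $\Pi_{\eta T}u$ contributes $O(\eta^{1/2-s}\varphi^{1/2})$. The rest of $u$ has norm $O(\eta^{-s}\varphi^{1/2})$. On this rest, replace $\chi$ by a cosine polynomial within uniform distance $\eta$, at a cost of $O(\eta^{1-s}\varphi^{1/2})$. The commutator with the polynomial involves only coefficients within a bounded distance of $tT$, and so contributes $o(\varphi^{1/2})$. Letting $\eta\to0$ proves the claim.

Thus $\|\chi\Pi_{TB_j}(f-F)\|=o(\varphi^{1/2})$, and $\int\chi^2d\nu_j=\int\chi^2d\mu_j$.

**The smoothness constraint.** Apply Lemma 5(ii) to the vector $(T/\varphi)^{1/2}(\theta_i)_{i\in TB_j}$, and call the resulting sequence $X^j$. For fixed $l\ge0$ and large $T$,
$$\int\cos(\pi lx)(\Pi_{TB_j}f)^2dx=\sum_{i,\,i+l\in TB_j}\theta_i\theta_{i+l}.$$
So the spectral measure of $X^j$ tends to $\mu_j/|B_j|$.

We may assume that $\|X_0^j\|_p^2\to b_j$. Since $\varphi/T=LT^{-2s-1}$, definition (3) gives
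$$\Big\|\sum_jt_{j-1}^a\,b_j1_{B_j}\Big\|_{L^{p/2}}\le1.$$
By compactness, $\mu_j/|B_j|\in b_j\mathcal M_p$. Together with the previous step, this yields $g_{K^\circ}(m_j)\le b_j$. Hence $S_{K^\circ}(m)\le\max_j(t_j/t_{j-1})^a$.

The limit in (24) is absolutely continuous, and $w$ has at most countably many discontinuities. So the left side of (23) equals $\iint wm$. Apply (13) and refine the partition. □

### 4.3 Upper bounds in Theorem 1

*Proof of (i).* We have $N^+\le CT\Lambda^{1/2}$. By (19) and Lemma 11,
$$\|\xi_{k\hat N}\|_\rho\le\sum_{N\le N^+}\|\xi_{kN}\|_\rho+o(\varepsilon)\le C\varepsilon\Lambda+C\varepsilon^2\sqrt{kT}\,\Lambda^{1/4}=o(\varphi).$$

It remains to bound the bias. Let $\mathcal E$ be the event that the deviation in Lemma 10, with $x=3\rho\Lambda$, is not exceeded for any of the operators $G=\Pi_{(N,2N]}$. Then $P(\mathcal E^c)\le C\Lambda\varepsilon^{3\rho}$. Since $|\Delta_{k\hat N}|\le C$, the contribution of $\mathcal E^c$ is $o(\varphi)$.

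On $\mathcal E$, for each grid point $N>\hat N$ the test does not reject, so this operator has $z_G\le C\sqrt\Lambda$. Equivalently, $\|\Pi_{(N,2N]}F\|^2\le C\gamma\sqrt N$. As $k\ge4$, condition $D(k\hat N)$ holds on $\mathcal E$. We now distinguish two kinds of $f$.

Suppose first that $\max_{G\in\mathcal G_{N_*}}z_G\le(1+1/k)\tau_{N_*}$. Then (21) holds, by (20). Lemma 13 applies to arbitrary sequences of $f$ and $M$, so its conclusion is uniform. Hence $|\Delta_{k\hat N}|\le(\mathcal C(w,K^\circ)+o(1))\varphi$ on $\mathcal E$.

Otherwise, Lemma 10 with $x=\sqrt\Lambda$ shows that the test at $N_*$ rejects with probability at least $1-4e^{-\sqrt\Lambda}$. When it rejects, $|\Delta_{k\hat N}|\le C(kT)^{-2s}=o(\varphi)$. On the rest of $\mathcal E$, Lemma 12 gives $|\Delta_{k\hat N}|\le C\varphi$. Thus $\|\Delta_{k\hat N}\|_\rho=o(\varphi)$. □

*Proof of (iii).* The bodies are nested, so we may assume $1/4<s<1/2$. Then $N^+=N_0$ and $|\Delta_{k\hat N}|\le CN_0^{-2s}=o(\varepsilon)$. By Lemma 11, (19) and Hölder's inequality, $\|\xi_{k\hat N}-\xi_{kN_0}\|_\rho=o(\varepsilon)$.

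In the decomposition (18) of $\xi_{kN_0}$, the quadratic part has norm $O(\varepsilon^2\sqrt{kN_0})=o(\varepsilon)$. In the linear part, $\|\Pi_{kN_0}w\Pi_{kN_0}F-wf\|\to0$ uniformly, by Lemma 9. □

### 4.4 Lower bound in Theorem 1

We compare $f=0$ with a mixture, as in Efromovich and Low (1996) and in the theory of minimax testing (Ingster and Suslina, 2003). The usual independent signs are replaced by long pieces of stationary sequences.

**Choice of the sequences.** Fix $0<c<\mathcal C(w,I)$. By Lemma 6(ii), there is $m=\sum1_{B_j}m_j$ with $\|m\|<1$, $S_I(m)<1$ and $\iint wm>c$. Choose stationary sequences $X^j$ with $\|X_0^j\|_p^2\le g_I(m_j)$ whose spectral measures have density $m_j$ on $I$.

Apply Lemma 5(ii) to $V=(X_1^j,\dots,X_n^j)$. This preserves the $p$-norm and replaces the spectral measure by its Fejér mean. The Fejér means converge to $m_j$ in $L^2(K)$, because $K$ is at a positive distance from the complement of $I$. Fix a large $n$, and then truncate the coordinates of $V$ at a high level. This does not increase the $p$-norm, and it changes the finitely many non-zero covariances arbitrarily little.

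We may therefore assume that each $X^j$ is bounded, that its spectral density $m_j$ on $[0,1]$ is a cosine polynomial, and that

$$\kappa:=\sum_j|B_j|\int_Km_j^2<1,\qquad\sum_j|B_j|\int wm_j>c'>c,\qquad\Big\|t^a\sum_j\|X_0^j\|_p^2\,1_{B_j}\Big\|_{L^{p/2}}<1.\tag{25}$$

**The prior.** Divide the integers in $TB_j$ into consecutive blocks of length $\ell=\lfloor\Lambda\rfloor$, leaving out fewer than $\ell$ of them. On each block, let $\theta$ be an independent copy of $\pm(\varphi/T)^{1/2}(X_1^j,\dots,X_\ell^j)$, with an independent random sign. Set all other coefficients to zero.

Recall that $\varphi/T=LT^{-2s-1}$. By (25) and Chebyshev's inequality, $f\in\Theta$ with probability tending to one. For $p=\infty$ this holds almost surely.

Let $(\varphi/T)\Sigma$ be the covariance operator of $f$, and put $\Sigma'=\sum_jm_j\Pi_{TB_j}$. For large $i+i'$ we have $\langle e_i,m_je_{i'}\rangle=EX_0^jX_{i-i'}^j$. So the matrices of $\Sigma$ and $\Sigma'$ differ in only $O(T/\ell+\ell)=o(T)$ entries, all bounded. Consequently,

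$$\|1_K\Sigma1_K\|_{HS}^2\le(\kappa+o(1))T,\qquad\operatorname{tr}(w\Sigma)=(1+o(1))\,T\sum_j|B_j|\int wm_j.\tag{26}$$

The prior mean of $Q_w(f)$ is $(\varphi/T)\operatorname{tr}(w\Sigma)$. Expand $Q_w(f)$ as a sum over unordered pairs of blocks, including equal pairs. By independence and the random signs, different terms are uncorrelated. The term of the pair $(E,E')$ has second moment at most $C(\varphi/T)^2\ell^2\|\Pi_Ew\Pi_{E'}\|_{HS}^2$. The variance is therefore $O(\varphi^2\ell^2/T)$, and $Q_w(f)>c'\varphi$ with probability tending to one.

**Comparison with a Gaussian prior.** Let $v$ be one block of $\theta/\varepsilon$. It is symmetric, and $|v|^2\le b^2:=C\ell\sqrt{\Lambda/T}$. Let $v'$ be centred Gaussian with the same covariance. Let $\pi$ and $\pi'$ be the densities, relative to the standard Gaussian law, of these two vectors plus standard Gaussian noise. Expanding $e^{\langle x,x'\rangle}$ in powers gives
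$$E_0(\pi-\pi')^2=\sum_{d\ge0}\frac{|Ev^{\otimes d}-Ev'^{\otimes d}|^2}{d!}.$$
Only even $d\ge4$ contribute. For these, $E|v'|^d\le(d-1)!!\,b^d$ and $((d-1)!!)^2\le d!$, so the $d$th term is at most $4b^{2d}$.

Also $\pi\ge e^{-b^2/2}$, by symmetry. The squared Hellinger distance is thus $O(b^8)$ for one block, and $O(Tb^8)=o(1)$ for all blocks together. So the law of $Y$ under our prior is within $o(1)$, in total variation, of its law $P'$ under the Gaussian prior with the same covariance.

**Conclusion.** Let $\sigma_l$ be the eigenvalues of $\varphi T^{-1}\varepsilon^{-2}\,1_K\Sigma1_K$. By (9), (20) and (26),
$$\tfrac14\sum\sigma_l^2\le(\kappa+o(1))\rho(1-2r)\Lambda.$$
Consider the log-likelihood ratio of $P'$ to $P_0$ for the observation $1_K\,dY$. Under $P'$ it is distributed as
$$\tfrac12\sum_l\big(\sigma_l\zeta_l^2-\log(1+\sigma_l)\big).$$
Its mean is at most $\frac14\sum\sigma_l^2$, and its variance is $\frac12\sum\sigma_l^2=O(\Lambda)$. Fix $\kappa<\kappa'<1$. With $P'$-probability tending to one, the likelihood ratio is at most $\varepsilon^{-\kappa'\rho(1-2r)}$.

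Let $\mathcal A=\{|\hat Q|>(c'-c)\varphi\}$, an event determined by $1_K\,dY$. By (4) and Markov's inequality, $P_0(\mathcal A)\le\varepsilon^{\rho(1-2r)-o(1)}$. Hence $P'(\mathcal A)\to0$, and the same is true under our prior.

With probability tending to one under the prior, therefore, $f\in\Theta$ and $Q_w(f)-\hat Q>c\varphi$. It follows that
$$\sup_{f\in\Theta}\|\hat Q-Q_w(f)\|_\rho\ge(1-o(1))c\varphi.$$
Since $c<\mathcal C(w,I)$ was arbitrary, (ii) is proved. □
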